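\documentclass{article}

\title{Armstrong's Axioms with Budgets Are Complete for\\ Classical Communication and Quantum Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao attached budgets to Armstrong's axioms and showed that the resulting system describes the cost of buying information. This article asks whether it also describes the cost of computing information. Attributes become total functions of a common input. The budget bounds the number of bits exchanged, or queries made, to find the values of some functions when the values of others are given.

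The main result is that every finite table of costs obeying the axioms is realized by total functions with finite ranges, up to a common scale and a factor of $1\pm\eps$. The upper bounds are deterministic. The lower bounds hold against randomized two-party protocols and, over a large enough input alphabet, against quantum query algorithms. Hence the axioms are sound and complete for the error-free versions of these models. We also prove Drucker's Query-Model Embedding Conjecture and answer the question that motivated it: in the same approximate sense, every positive monotone subadditive set function is the joint communication complexity of total Boolean functions.
\end{abstract}

\section{Introduction}

The three axioms of \citet{a74} describe when the values of one set of attributes determine the values of another. \citet{nt15} added a budget to this relation. Their formula $A\rhd_p B$ says that an agent who knows the attributes in $A$ can learn those in $B$ by spending at most $p$ on further attributes. They proved that the following principles, in which a comma denotes union, are complete:
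\begin{enumerate}
\item {\em Reflexivity}: $A\rhd_p B$, if $B\subseteq A$,
\item {\em Augmentation}: $A\rhd_p B\to A,C\rhd_p B,C$,
\item {\em Transitivity}: $A\rhd_p B\to(B\rhd_q C\to A\rhd_{p+q}C)$.
\end{enumerate}

Naumov and Tao remark that the budget could stand for a resource other than money, such as time or space. In their semantics, however, a price list is part of the model, and a counterexample may set prices at will. The cost of a computation cannot be set in this way. Once the functions are chosen, it is the cost of the best algorithm, which is free to share work between tasks and to use partial answers. Computation could therefore obey laws that purchases do not.

Other readings of the budget do have additional laws. If $A\rhd_p B$ means that the entropy of $B$ given $A$ is at most $p$, then the three axioms hold. By submodularity of entropy, so does the unprovable formula
\begin{equation}\label{triangle}
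\varnothing\rhd_2 a_1,a_2\;\wedge\;\varnothing\rhd_2 a_2,a_3\;\wedge\;\varnothing\rhd_2 a_1,a_3\;\to\;\varnothing\rhd_3 a_1,a_2,a_3.
\end{equation}
If $p$ is the fraction of rows that may be discarded, as in \citet{v14}, then the corresponding rules again miss a valid consequence, see \citet{fhhh26}.

In this article each attribute is a total function of a common input, and $A\rhd_p B$ says that the values of $B$ can be computed at cost $p$ when the values of $A$ are given for free. The cost is either the number of bits exchanged by two players who share the input or the number of queries to the input. We show that these readings have no additional laws. Call a table $c(A,B)$ a {\em cost function} if it obeys the numerical form of the three axioms. For every cost function on finitely many attributes and every $\eps>0$, we construct total functions and a scale $s$ such that, for all $A$ and $B$ at once,
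\begin{itemize}
\item $B$ can be computed from $A$ deterministically at cost $(1+\eps)s\,c(A,B)$;
\item if $c(A,B)>0$, then at cost $(1-\eps)s\,c(A,B)$ one cannot guarantee success probability greater than $\eps$.
\end{itemize}
Theorem~\ref{query realization} proves this for quantum query algorithms over a large alphabet, and Theorem~\ref{cc realization} for randomized protocols. For example, $c(A,B)=2\lceil |B\setminus A|/2\rceil$ is a cost function, so formula~(\ref{triangle}) fails in both models. Completeness follows in Theorems~\ref{query completeness} and~\ref{cc completeness}.

The closest earlier work is by \citet{d09}. He considered the case $A=\varnothing$ and proved that every positive monotone subadditive set function is approximately proportional to the joint {\em deterministic decision tree} complexity of total Boolean functions. He left the communication model open and showed that it would follow from a direct sum statement, his Query-Model Embedding Conjecture. We prove the conjecture in Corollary~\ref{embedding}. Theorem~\ref{boolean} answers the question for both deterministic and randomized communication.

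The construction can be described in terms of the folders and documents used informally by \citet{nt15}. Each attribute is a folder of documents. Copies of the documents are also kept in envelopes, and opening an envelope has a price. We first arrange that $c(A,B)$ is the price of the cheapest collection of envelopes containing all documents that are in folders $B$ but not in folders $A$.

If we could promise that all copies of a document agree, it would suffice to spread each envelope over a suitable number of input cells. The difficulty is that a total function admits no promise. Every route to a document must give the same value on every input, so an algorithm that opens one envelope has to check the copies in all the others. Thus, a copy must be cheap to verify and expensive to find. Verifying one document must not expose its neighbors in the same envelope. Also, paying ninety percent of the price must reveal almost nothing, even if the payment is spread over several envelopes in superposition.

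The use of covers, and of containers that are easier to verify than to open, comes from the hitting sets and ``mystery bins'' of \citet{d09}, whose lower bound is a deterministic adversary argument. Our envelopes adapt the cheat sheets and the two-level $k$-sum function of \citet{abk16}. Their quantum bounds, which build on \citet{bs13}, lose logarithmic factors, whereas we cannot afford to lose even a factor of two. The main technical step, Lemma~\ref{composition}, is a composition lemma that preserves the leading constant. It tracks the knowledge of an algorithm in the manner of \citet{z19}, and its operator $\Gamma_d$ is an analogue of the transfer operator with knowledge removed in \citet{b26}.

We pass from queries to communication by lifting. Lifting theorems were proved by \citet{rm99} and \citet{gpw15} for deterministic protocols, and by \citet{gpw17} and \citet{cfkmp19} for randomized ones. They use small gadgets and are stated up to a constant factor. Theorem~\ref{simulation} uses a very large gadget and has leading constant one. Its proof follows their strategy, with the notion of blockwise density from \citet{glmwz16}.

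Sections~\ref{syntax}--\ref{soundness section} present the language, the axioms, a derived rule, and soundness. Section~\ref{envelopes} introduces envelopes. Sections~\ref{query section} and~\ref{cc section} treat queries and communication, and Section~\ref{conclusion} discusses the limits of the results.

\section{Syntax and Semantics}\label{syntax}

Throughout the article, $\A$ is a finite set of attributes, $[n]=\{1,\dots,n\}$, and logarithms are binary.

\begin{definition}
Language $\Phi(\A)$ consists of the Boolean combinations of atoms $A\rhd_p B$, where $A,B\subseteq\A$ and $p\ge0$ is real.
\end{definition}

\begin{definition}
A query family assigns to each $a\in\A$ a total function $f_a$ on a common domain $\Sigma^N$, where $\Sigma=\{0,1\}^b$ for some $b$. A communication family assigns to each $a\in\A$ a total function $f_a$ on a common finite domain $\mathcal X\times\mathcal Y$. In both cases, $f_A=(f_a)_{a\in A}$.
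\end{definition}

A query returns one cell $z_i$ of an input $z\in\Sigma^N$. A quantum algorithm alternates input-independent unitaries with queries $|i,v\rangle\mapsto|i,v\oplus z_i\rangle$ and then measures its output register. Quantum algorithms can simulate randomized ones with the same number of queries. In a protocol, Alice holds $x\in\mathcal X$, Bob holds $y\in\mathcal Y$, and they exchange classical bits in any number of rounds. Random coins are public, and the transcript and the coins determine the output.

A {\em procedure for computing $B$ from $A$} is a collection of algorithms, or protocols, with one member for each value of $f_A$. On each input we run the member indexed by the true value of $f_A$. The procedure succeeds if it outputs the value of $f_B$.

\begin{definition}\label{measures}
The complexity $\mathsf C(B\mid A)$ is the infimum of the worst-case costs of procedures that compute $B$ from $A$ without error. We consider five measures $\mathsf C$: deterministic, zero-error randomized, and exact quantum query complexity, and deterministic and zero-error randomized communication complexity. For the randomized measures, the cost on an input is the expected cost.
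\end{definition}

\begin{definition}
A $\mathsf C$-model is a family of the appropriate kind together with a price $\pi>0$ per query or per bit. It satisfies $A\rhd_p B$ if $\pi\cdot\mathsf C(B\mid A)\le p$. Boolean connectives have their usual meaning.
\end{definition}

Completeness requires functions with more than two values. Indeed, if a two-valued attribute $a$ is equivalent to a pair $a_1,a_2$, then it is equivalent to one member of the pair. This gives a law that fails when $a$ has four values.

\section{Axioms}

We write $\vdash\phi$ if $\phi$ follows by Modus Ponens from propositional tautologies and the Reflexivity, Augmentation, and Transitivity axioms listed in the introduction. Notation $X\vdash\phi$ allows the formulas in $X$ as hypotheses. The numerical form of the axioms is the following.

\begin{definition}\label{cost function}
A cost function assigns a real number $c(A,B)\ge0$ to all $A,B\subseteq\A$ so that
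\begin{enumerate}
\item $c(A,B)=0$ if $B\subseteq A$,
\item $c(A\cup C,B\cup C)\le c(A,B)$,
\item $c(A,C)\le c(A,B)+c(B,C)$.
\end{enumerate}
\end{definition}

By items 1 and 3, enlarging $A$ or shrinking $B$ cannot increase $c(A,B)$.

\section{An Example of a Proof}

Only one derived rule is needed later. A {\em chain from $A$ to $B$} is a possibly empty sequence of atoms $P_1\rhd_{p_1}Q_1,\dots,P_h\rhd_{p_h}Q_h$ such that $P_i\subseteq A_{i-1}$ for each $i$ and $B\subseteq A_h$, where $A_i=A\cup Q_1\cup\dots\cup Q_i$. Its weight is $\sum_i p_i$.

\begin{proposition}\label{chain}
If $X$ contains the atoms of a chain from $A$ to $B$ of weight at most $p$, then $X\vdash A\rhd_p B$.
\end{proposition}
\begin{proof}
Augmentation by $A_{i-1}$ turns the $i$th atom into $A_{i-1}\rhd_{p_i}A_i$. Reflexivity gives $A_h\rhd_{p-\sum_i p_i}B$. Transitivity joins these formulas.
\end{proof}

\section{Soundness}\label{soundness section}

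\begin{theorem}\label{soundness}
For each measure $\mathsf C$ in Definition~\ref{measures}, if $\vdash\phi$, then every $\mathsf C$-model satisfies $\phi$.
\end{theorem}
\begin{proof}
If $B\subseteq A$, then $f_B$ is part of the given value. A procedure for computing $B$ from $A$ also computes $B\cup C$ from $A\cup C$ once the given value of $f_C$ is appended to its output. For Transitivity, compute $f_B$ and pass it to the second procedure. The first procedure never errs, so the second receives the correct value, and the costs add.
\end{proof}

\section{Auxiliary Envelope Semantics}\label{envelopes}

This section reduces completeness to a statement about cost functions and then represents each cost function by envelopes.

\begin{definition}\label{realizes}
Let $0<\eps<1$. A family $\eps$-realizes a cost function $c$ at scale $s>0$ if, for all $A,B\subseteq\A$,
\begin{enumerate}
\item some deterministic procedure of cost at most $(1+\eps)s\,c(A,B)$ computes $B$ from $A$ on every input;
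\item if $c(A,B)>0$, then every procedure for computing $B$ from $A$ whose cost never exceeds $(1-\eps)s\,c(A,B)$ succeeds with probability at most $\eps$ on some input.
\end{enumerate}
Item 2 ranges over quantum algorithms for a query family and over randomized protocols for a communication family.
\end{definition}

\begin{lemma}\label{reduction}
If $\nvdash\phi$, then there are $c$ and $\eps$ such that any family that $\eps$-realizes $c$ falsifies $\phi$, at a suitable price, under each measure that applies to it.
\end{lemma}
\begin{proof}
Extend $\{\neg\phi\}$ to a maximal consistent set $X$. Let $\Delta$ be the finite set of atoms of $\phi$ that belong to $X$. Let $c_0(A,B)$ be the least weight of a chain from $A$ to $B$ with atoms in $\Delta$, or $+\infty$ if there is no such chain. The minimum exists because repeated atoms can be deleted. Function $c_0$ satisfies the three items of Definition~\ref{cost function}: use the empty chain, the same chain, and the concatenation of chains, respectively.

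Take a number $R$ greater than all subscripts in $\phi$. Then $c=\min(c_0,R)$ is a cost function. By Proposition~\ref{chain}, an atom $A\rhd_p B$ of $\phi$ belongs to $X$ exactly when $c(A,B)\le p$. Choose $\eps$ so that $(1-\eps)^2c(A,B)>(1+\eps)p$ for all atoms of $\phi$ outside $X$.

In a family that $\eps$-realizes $c$ at scale $s$,
$$(1-\eps)^2s\,c(A,B)\le\mathsf C(B\mid A)\le(1+\eps)s\,c(A,B).$$
For the left inequality, suppose that $c(A,B)>0$ and stop an error-free procedure before its cost exceeds $(1-\eps)s\,c(A,B)$. On some input it must be stopped with probability at least $1-\eps$.

At price $\pi=1/((1+\eps)s)$, the true atoms of $\phi$ are therefore exactly those in $X$. Hence $\phi$ is false.
\end{proof}

\begin{definition}
An envelope system consists of a finite set $J$ of documents and a finite set $E$ of envelopes. Each envelope $e$ has a price $w(e)>0$ and contains a set of documents. The set $E_j$ of envelopes containing document $j$ must be nonempty. For $M\subseteq J$, let $\kappa(M)$ be the least total price of a set of envelopes whose contents cover $M$.
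\end{definition}

The next lemma extends Lemma~8 of \citet{d09} to conditional costs.

\begin{lemma}\label{representation}
For each cost function $c$ there are an envelope system and sets $J_a\subseteq J$, for $a\in\A$, such that $c(A,B)=\kappa(J_B\setminus J_A)$ for all $A,B$, where $J_A=\bigcup_{a\in A}J_a$.
\end{lemma}
\begin{proof}
The documents are the sets $Z\subsetneq\A$ such that $c(Z,\{a\})>0$ for all $a\notin Z$. Let $J_a=\{Z\in J\mid a\notin Z\}$. Then
$$J_B\setminus J_A=\{Z\in J\mid A\subseteq Z,\ B\nsubseteq Z\}.$$
The envelopes are the pairs $(P,Q)$ with $c(P,Q)>0$. Such a pair has price $c(P,Q)$ and content $J_Q\setminus J_P$. Document $Z$ lies in envelope $(Z,\A)$.

If $c(A,B)>0$, then envelope $(A,B)$ covers $J_B\setminus J_A$. If $c(A,B)=0$, then $J_B\setminus J_A$ is empty, since a member $Z$ and an attribute $a\in B\setminus Z$ would satisfy $c(Z,\{a\})\le c(A,B)=0$. Thus, $\kappa(J_B\setminus J_A)\le c(A,B)$.

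Conversely, let $F\subseteq E$ cover $J_B\setminus J_A$ at total price $p$. Start with $Z=A$. While some pair $(P,Q)$ that belongs to $F$ or has cost zero satisfies $P\subseteq Z$ and $Q\nsubseteq Z$, replace $Z$ by $Z\cup Q$. Each pair is used at most once, and $c(Z,Z\cup Q)\le c(P,Q)$. Hence the final set satisfies $c(A,Z)\le p$. If $B\nsubseteq Z$, then $Z$ is a document in $J_B\setminus J_A$ that lies in no envelope of $F$, which is impossible. Therefore, $c(A,B)\le c(A,Z)\le p$.
\end{proof}

\section{Completeness theorem for the query semantics}\label{query section}

We now turn an envelope system into total functions. The first step is an encoding that reveals almost nothing until nearly all of it has been read.

\subsection{Opaque Encodings}

An {\em encoding} of a finite set $K$ of labels assigns to each $d\in K$ a finite probability space $\Omega_d$ and a random word $z$ on this space. The length and the alphabet of the word do not depend on $d$. Let $\Omega$ be the disjoint union of the spaces $\Omega_d$, with $d$ uniform in $K$. Inner products in $L^2(\Omega)$ are taken with respect to this probability. We identify a function with the operator of multiplication by it. A {\em probe} is a function $\xi$ of a single cell of $z$ with $|\xi|\le1$.

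\begin{definition}\label{opaque}
An encoding is $(t,\eta)$-opaque if there are subspaces $F_0\subseteq F_1\subseteq\cdots$ of $L^2(\Omega)$, with orthogonal projections $P_0,P_1,\dots$, such that
\begin{enumerate}
\item $1\in F_0$, and $F_\ell=L^2(\Omega)$ for $\ell\ge t$;
\item for each $f\in F_{t-1}$, the value $\E[\,|f|^2\mid d\,]$ does not depend on $d$;
\item $\|(I-P_{\ell+1})\xi P_\ell\|\le\eta$ for each probe $\xi$ and each $\ell\ge0$.
\end{enumerate}
\end{definition}

Informally, the amplitudes of an algorithm lie near $F_\ell$ after $\ell$ queries, and they say nothing about $d$ while $\ell<t$. By polarization, item 2 gives
\begin{equation}\label{blind}
P_{t-1}\,g(d)\,P_{t-1}=\E[g]\,P_{t-1}\quad\mbox{for every function $g$ on $K$.}
\end{equation}
The {\em plain} encoding writes $d$ in a single cell. It is $(1,0)$-opaque, with $F_0$ the space of constants.

\begin{lemma}\label{targets}
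For each finite set $K$ and $0<\beta<1$, there are a group $G=\F_2^b$ and disjoint nonempty sets $T_d\subseteq G$, for $d\in K$, such that $\sum_d|T_d|\le\beta|G|$ and $|\E_{a\in T_d}\chi(a)|\le\beta$ for each $d$ and each nontrivial character $\chi$ of $G$.
\end{lemma}
\begin{proof}
Let $p=\beta/(2|K|)$. Independently place each element of $G$ in at most one of the sets, choosing each set with probability $p$. By Hoeffding's inequality and a union bound, for large $b$ there is an outcome in which all $|K||G|$ sums $\sum_{a\in T_d}\chi(a)$ are within $|G|^{2/3}$ of their means. The mean is $p|G|$ for the trivial character and zero for the others. For large $b$, this outcome has the required properties.
\end{proof}

We call these sets {\em $\beta$-targets}.

\begin{definition}\label{sum encoding}
Given $\beta$-targets for $K$ in $G$, an encoding of $G$, and integers $2\le k\le r$, the $(r,k)$-sum encoding of $d\in K$ is sampled as follows. Choose a uniform $k$-element set $S\subseteq[r]$. Choose $(a_1,\dots,a_r)\in G^r$ uniformly subject to $\sum_{i\in S}a_i\in T_d$. Encode the labels $a_i$ independently and concatenate the $r$ resulting blocks. The probability space records all of these choices.
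\end{definition}

\begin{lemma}\label{composition}
Suppose that the encoding of $G$ is $(t,\eta)$-opaque. Let $m\in[r]$ and $\theta=m/r$. If $k\beta+\theta^k\le1/2$, then the $(r,k)$-sum encoding is $(mt,\eta')$-opaque, where
$$\eta'=2t\eta+2k\beta+4\theta^{(k-1)/2}.$$
\end{lemma}
\begin{proof}
Let $\Omega$, $F_\ell$, and $P_\ell$ refer to the encoding of $G$, and let $\Omega'_d$ be the space of the sum encoding of $d$. Put $P_{-1}=0$. For $0\le\ell\le t$, call the range of $P_\ell-P_{\ell-1}$ {\em level $\ell$}. The space $H=L^2(\Omega)^{\otimes r}$ is the orthogonal sum of the tensor products of levels. Let $W_\ell$ be the sum of those products whose levels add up to at most $\ell$, and let $Q_\ell$ be its projection. Put $W=W_{mt-1}$. Let $P^i$ denote $P_{t-1}$ acting on the $i$th factor, and let $\Pi_S=\prod_{i\in S}(I-P^i)$.

In its own factor, a probe $\xi$ differs by at most $t\eta$ in norm from the operator $\sum_\ell P_{\ell+1}\xi(P_\ell-P_{\ell-1})$, which raises the level by at most one. Hence
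\begin{equation}\label{level step}
\|(I-Q_{\ell+1})\xi Q_\ell\|\le t\eta.
\end{equation}
A product of levels in $W$ has at most $m-1$ factors of level $t$. Projection $\Pi_S$ fixes this product if all factors in $S$ have level $t$ and annihilates it otherwise. Since $(m-1)/(r-1)\le\theta$, for $f\in W$ and $i\in[r]$ we obtain
\begin{equation}\label{tails}
\E_S\|\Pi_Sf\|^2\le\theta^k\|f\|^2,\qquad
\E_S\big[1_{i\in S}\|\Pi_{S\setminus\{i\}}f\|^2\big]\le\theta^{k-1}\|f\|^2.
\end{equation}

Given $d$ and $S$, the law of the $r$ blocks has the following density with respect to the product law on $\Omega^r$:
$$\rho=\frac{|G|}{|T_d|}\,1\Big[\sum_{i\in S}a_i\in T_d\Big]
=1+\sum_{\chi\ne1}\rho_\chi\prod_{i\in S}\chi(a_i),\qquad|\rho_\chi|\le\beta.$$

\begin{claim}\label{density}
For distinct $i,j\in S$, we have $P^i(\rho-1)P^i=0$ and $\|P^i(\rho-1)P^j\|\le\beta$.
\end{claim}
\begin{proof}
Write $P=P_{t-1}$. By~(\ref{blind}), $P\chi P=0$ for nontrivial $\chi$, which gives the first statement. For the second, let $M_\chi=P^i\big(\prod_{l\in S}\chi(a_l)\big)P^j$. If $\chi\ne\chi'$, then the $j$th tensor factor of $M_\chi^*M_{\chi'}$ and the $i$th tensor factor of $M_\chi M_{\chi'}^*$ both equal $P\chi\chi'P=0$. Thus, the contractions $M_\chi$ have mutually orthogonal ranges, and so do their adjoints. It follows that $\|\sum_\chi\rho_\chi M_\chi\|\le\max_\chi|\rho_\chi|$.
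\end{proof}

Define $\Gamma_d:H\to L^2(\Omega'_d)$ by $(\Gamma_df)(S,\omega)=((I-\Pi_S)f)(\omega)$. Put $\alpha=k\beta+\theta^k$.

\begin{claim}\label{isometry}
We have $\|\Gamma_d\|\le2$. There is an isometry $V_d:W\to L^2(\Omega'_d)$ such that $V_d1=1$ and $\|V_df-\Gamma_df\|\le\alpha\|f\|$ for all $f\in W$.
\end{claim}
\begin{proof}
Fix $S$ and $f\in H$. The vector $g=(I-\Pi_S)f$ is the sum of the orthogonal vectors $f_i=P^i\Pi_{\{j\in S\mid j<i\}}f$, for $i\in S$. By Claim~\ref{density},
$$|\langle g,\rho g\rangle-\|g\|^2|\le\beta\Big(\sum_{i\in S}\|f_i\|\Big)^2\le k\beta\|g\|^2.$$
Averaging over $S$ gives $\|\Gamma_df\|^2\le(1+k\beta)\|f\|^2$. For $f\in W$, inequality~(\ref{tails}) also gives $\|\Gamma_df\|^2\ge(1-\alpha)\|f\|^2$. Hence the operator $B_d=(\Gamma_d|_W)^*(\Gamma_d|_W)$ on $W$ has its spectrum in $[1-\alpha,1+\alpha]$.

Since $P^i1=1$, we have $\Gamma_d1=1$, and Claim~\ref{density} gives $\langle f_i,\rho\rangle=\langle f_i,1\rangle$. Summing over $i$ and averaging over $S$ yields $\langle\Gamma_df,\Gamma_d1\rangle=\langle f,1\rangle$. Thus, $B_d1=1$. Now $V_d=\Gamma_dB_d^{-1/2}$ is an isometry, $V_d1=1$, and $\|V_d-\Gamma_d|_W\|=\|I-B_d^{1/2}\|\le\alpha$.
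\end{proof}

\begin{claim}\label{commute}
$\|\xi\Gamma_df-\Gamma_d\xi f\|\le2\theta^{(k-1)/2}\|f\|$ for each probe $\xi$ and each $f\in W$.
\end{claim}
\begin{proof}
Suppose that $\xi$ probes block $i$. For a fixed $S$, the difference is the function $(\Pi_S\xi-\xi\Pi_S)f$. It vanishes if $i\notin S$. Otherwise, it equals $\xi P^ig-P^i\xi g$, where $g=\Pi_{S\setminus\{i\}}f$. By Claim~\ref{density}, a function in the range of $P^i$ has the same norm under the density $\rho$ as under the product law. Since $|\xi|\le1$, each of the two terms has norm at most $\|g\|$ under $\rho$. Square, average over $S$, and apply~(\ref{tails}).
\end{proof}

For $f\in W$, let $Vf$ be the function that equals $V_df$ on $\Omega'_d$. Define $F'_\ell=VW_\ell$ for $\ell<mt$, and let $F'_\ell$ be the whole space otherwise. Items 1 and 2 of Definition~\ref{opaque} follow from Claim~\ref{isometry}.

Item 3 needs proof only when $\ell+1<mt$. Take a unit vector $f\in W_\ell$ and put $f'=Q_{\ell+1}\xi f$. By Claims~\ref{isometry} and~\ref{commute} and inequality~(\ref{level step}), the distances between consecutive vectors in the list
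$$\xi V_df,\quad\xi\Gamma_df,\quad\Gamma_d\xi f,\quad\Gamma_df',\quad V_df'$$
are at most $\alpha$, $2\theta^{(k-1)/2}$, $2t\eta$, and $\alpha$. Their sum is at most $\eta'$. Since $f'$ does not depend on $d$, we get $\|\xi Vf-Vf'\|\le\eta'$ with $Vf'\in F'_{\ell+1}$.
\end{proof}

\subsection{Documents as Total Functions}

Fix an envelope system and $0<\eps<1$. Choose $0<\delta<1$ with $(1-\delta)^2>1-\eps$. For the rest of this section, asymptotic notation refers to $n\to\infty$ with these objects fixed. Put
$$k=\lceil\sqrt n\,\rceil,\qquad K=\{0,1\}^n,\qquad\beta=2^{-n^2},\qquad r_e=\lceil w(e)n\rceil.$$
By Lemma~\ref{targets}, choose $\beta$-targets for $K$ in a group $G_1$, and then $\beta$-targets for $G_1$ in a group $G_2$.

The {\em column encoding} of $G_1$ is the $(n,k)$-sum encoding over the plain encoding of $G_2$. The {\em $e$-encoding} of $K$ is the $(r_e,k)$-sum encoding over the column encoding. It produces an $n\times r_e$ array over $G_2$. Apply Lemma~\ref{composition} twice, each time with $m=\lceil(1-\delta)r\rceil$. For large $n$, this shows that the $e$-encoding is $(t_e,\eta)$-opaque, where
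\begin{equation}\label{parameters}
t_e\ge(1-\delta)^2w(e)n^2,\qquad\eta=2^{-\Omega(\sqrt n)}.
\end{equation}

Say that a word over $G_1$ or $G_2$ {\em carries} a label if the entries at some $k$ distinct positions add up to an element of that label's target.

\begin{definition}\label{certificate}
A certificate for an $n\times r$ array consists of $k$-element sets $S\subseteq[r]$ and $S_1,\dots,S_r\subseteq[n]$. It proves $d\in K$ if there are labels $a_1,\dots,a_r\in G_1$ such that
\begin{enumerate}
\item for each $i\in[r]$, the entries of column $i$ in rows $S_i$ add up to an element of $T_{a_i}$;
\item for each $i\in S$, column $i$ carries no label other than $a_i$;
\item $\sum_{i\in S}a_i\in T_d$, and the word $(a_1,\dots,a_r)$ carries no label other than $d$.
\end{enumerate}
\end{definition}

Item 1 determines the labels $a_i$. A certificate can therefore be checked by reading at most $kr+kn$ entries.

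\begin{lemma}\label{unique}
In any array, at most one label can be proved. The sets chosen in the $e$-encoding of $d$ prove $d$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Suppose that one certificate proves $d$ with set $S$ and labels $a_i$, and another proves $d'$ with labels $a'_i$. Column $i$ carries $a'_i$, so $a'_i=a_i$ for $i\in S$. Then $(a'_1,\dots,a'_r)$ carries $d$, and hence $d=d'$.

In a sum encoding, any $k$-element set other than the chosen one contains a position whose label is uniform and independent of the rest. Its sum lies in a target with probability at most $\beta$. Applying this to the columns and to the word of labels bounds the failure probability by $(r_e2^n+2^{r_e})\beta=o(1)$.
\end{proof}

The input consists of an $n\times r_e$ array of cells for each envelope $e$ and of one {\em sheet cell} $(j,d)$ for each $j\in J$ and $d\in K$. The alphabet is $\Sigma=G_2^J\times G_3$. Here $G_3$ is a power of $\F_2$ with a fixed surjection onto the lists that contain one certificate for each envelope. The $j$th coordinates of the cells of $e$ form an array over $G_2$, called {\em layer} $(e,j)$. A sheet cell specifies a list of certificates through its $G_3$-coordinate.

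\begin{definition}
Let $D_j(z)=d$ if, for every $e\in E_j$, the certificate for $e$ in sheet cell $(j,d)$ proves $d$ in layer $(e,j)$. If there is no such $d$, let $D_j(z)=\bot$.
\end{definition}

By Lemma~\ref{unique}, this defines a total function. We write $D_M=(D_j)_{j\in M}$.

\begin{lemma}\label{upper}
For large $n$ and each $M\subseteq J$, a deterministic algorithm computes $D_M$ on every input with at most $(1+\eps)n^2\kappa(M)$ queries.
\end{lemma}
\begin{proof}
The empty set needs no queries. Otherwise, read all cells of the envelopes in a cheapest cover of $M$. This takes $n^2\kappa(M)+O(n)$ queries. For each $j\in M$, some layer $(e,j)$ with $e\in E_j$ is now known. If no label can be proved in it, then $D_j=\bot$. Otherwise, exactly one label $d$ can be proved, and $D_j\in\{d,\bot\}$. Read sheet cell $(j,d)$ and check its certificates, using $O(n^{3/2})$ further queries.
\end{proof}

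\subsection{The Lower Bound}

Define a distribution $\mu$ on inputs as follows. Independently for each document $j$, choose a uniform $d_j\in K$. Fill the layers $(e,j)$, for $e\in E_j$, with independent $e$-encodings of $d_j$, and record the sets chosen by these encodings in sheet cell $(j,d_j)$. All remaining coordinates are zero. By Lemma~\ref{unique}, with probability $1-o(1)$ we have $D_j=d_j$ for all $j$. Let $D'_j$ be the first bit of $D_j$, with $D'_j=0$ when $D_j=\bot$.

\begin{lemma}\label{lower}
Let $\varnothing\ne M\subseteq J$. Suppose that an algorithm is given $D_{J\setminus M}$ and makes at most $(1-\eps)n^2\kappa(M)$ queries to an input drawn from $\mu$.
\begin{enumerate}
\item If the algorithm is quantum, then it outputs $D_M$ with probability $o(1)$.
\item If it is classical, then it outputs $(D'_j)_{j\in M}$ with probability at most $1/2+o(1)$.
\end{enumerate}
Both bounds are uniform over algorithms.
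\end{lemma}
\begin{proof}
Replacing each $D_j$ by $d_j$ changes the success probability by $o(1)$. Fix all random choices for documents outside $M$. This fixes the value given to the algorithm. The remaining probability space is a product over $j\in M$. Let $H_j$ be the $L^2$ space of its $j$th factor.

For $u\in\mathbb N^E$, call document $j$ {\em sealed at $u$} if $u_e<t_e$ for all $e\in E_j$. Let $F^e_\ell$ be the subspaces that make the $e$-encoding opaque. If $j$ is sealed at $u$, let $F_{j,u}\subseteq H_j$ be the span of the functions
$$\prod_{e\in E_j}g_e(d_j,\omega_e),\qquad g_e\in F^e_{u_e},$$
where $\omega_e$ denotes the choices made for layer $(e,j)$. Otherwise, let $F_{j,u}=H_j$. Write $u+e$ for $u$ with coordinate $e$ increased by one.

\begin{claim}\label{sealed}
If $j$ is sealed at $u$ and $f\in F_{j,u}$, then $\E[\,|f|^2\mid d_j\,]=\|f\|^2$. For any $u$, any $f\in F_{j,u}$, and any probe $\xi$ of a layer $(e,j)$ with $e\in E_j$, the vector $\xi f$ is within $\eta\|f\|$ of $F_{j,u+e}$.
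\end{claim}
\begin{proof}
Given $d_j$, the layers are independent. Thus, the conditional inner product of two products is the product of the conditional inner products of their factors. By~(\ref{blind}), the conditional inner product on $F^e_{t_e-1}$ does not depend on $d_j$. This proves the first statement.

It also shows that the map $\bigotimes_e g_e\mapsto\prod_e g_e$ is an isometry even if one factor ranges over the whole $L^2$ space of its encoding, because then only one conditional inner product depends on $d_j$. This map commutes with probes of that factor. If $j$ is sealed at $u+e$, the second statement now follows from item 3 of Definition~\ref{opaque}. Otherwise, $F_{j,u+e}=H_j$ and there is nothing to prove.
\end{proof}

Let $F_u=\bigotimes_{j\in M}F_{j,u}$. In the Fourier basis of the answer register, a query acts by $|i,\chi\rangle\mapsto\chi(z_i)|i,\chi\rangle$, where $\chi$ is a character of $\Sigma$. There are two cases.

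\smallskip\noindent{\em Case I:} cell $i$ belongs to envelope $e$. Up to a sign, $\chi(z_i)$ is a product of probes, one for each $j\in M$ contained in $e$. By Claim~\ref{sealed}, applied one factor at a time, it maps a unit vector of $F_u$ to within $|M|\eta$ of $F_{u+e}$.

\smallskip\noindent{\em Case II:} cell $i$ is a sheet cell $(j,d)$. If $j\notin M$, or if $j$ is not sealed at $u$, then $\chi(z_i)$ preserves $F_u$. Otherwise, note that $\chi(z_i)=1$ unless $d_j=d$. By Claim~\ref{sealed}, it moves a unit vector of $F_u$ by at most $2|K|^{-1/2}$.

\smallskip
Both errors are at most $\eta_*=|M|\eta+2|K|^{-1/2}=2^{-\Omega(\sqrt n)}$.

Let $\tau$ be the number of queries and $\mathcal W$ the state space of the algorithm. Its final state, as a function of the random choices, is a unit vector $\psi\in(\bigotimes_jH_j)\otimes\mathcal W$. Consider also the run with an additional register that counts the queries to each envelope. This run ends in a unit vector $\Psi=\sum_u|u\rangle\psi_u$, where $\sum_eu_e\le\tau$. By linearity, $\psi=\sum_u\psi_u$.

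The counted run starts in the subspace $\mathcal G=\bigoplus_u|u\rangle\otimes F_u\otimes\mathcal W$, which input-independent unitaries preserve. A counted query sends distinct triples $(u,i,\chi)$ to distinct triples. By the two cases above, it therefore increases the distance from $\mathcal G$ by at most $\eta_*$. Hence $\Psi$ is within $\tau\eta_*$ of its projection on $\mathcal G$.

Take any $u$ with $\sum_eu_e\le\tau$. By~(\ref{parameters}), the envelopes with $u_e\ge t_e$ have total price at most $\tau/((1-\delta)^2n^2)<\kappa(M)$. They do not cover $M$, so some $j\in M$ is sealed at $u$. Let $\Lambda$ project on the event that the output is correct. By Claim~\ref{sealed}, applied to each value of the output register, $\Lambda$ has norm at most $|K|^{-1/2}$ on $F_u\otimes\mathcal W$. Thus, $\|\Lambda\Psi\|\le|K|^{-1/2}+\tau\eta_*$. There are at most $(\tau+1)^{|E|}$ vectors $u$, and $\tau=O(n^2)$. By the Cauchy--Schwarz inequality,
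$$\|\Lambda\psi\|\le(\tau+1)^{|E|/2}\big(|K|^{-1/2}+\tau\eta_*\big)=o(1).$$
This proves item 1.

For item 2, fix the coins of the algorithm and run it reversibly. On each input the counter now has a definite value, so counting does not change the success probability. The projection $\Lambda'$ on the event that all first bits are correct has norm at most $2^{-1/2}$ on each of the above spaces $F_u\otimes\mathcal W$. The success probability is $\|\Lambda'\Psi\|^2\le(2^{-1/2}+\tau\eta_*)^2=1/2+o(1)$.
\end{proof}

\begin{theorem}\label{query realization}
For each cost function $c$ and $0<\eps<1$, there is a query family, over an alphabet depending on $c$ and $\eps$, that $\eps$-realizes $c$.
\end{theorem}
\begin{proof}
Take the envelope system of Lemma~\ref{representation}, a large $n$, and the scale $s=n^2$. Let $f_a=D_{J_a}$. Given $f_A$, finding $f_B$ is the same as finding $D_M$ for $M=J_B\setminus J_A$, and $\kappa(M)=c(A,B)$. Moreover, $f_A$ is determined by $D_{J\setminus M}$. Lemmas~\ref{upper} and~\ref{lower} give the two items of Definition~\ref{realizes}.
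\end{proof}

\begin{theorem}\label{query completeness}
Let $\mathsf C$ be deterministic, zero-error randomized, or exact quantum query complexity. A formula $\phi\in\Phi(\A)$ holds in all $\mathsf C$-models, over all alphabets $\{0,1\}^b$, if and only if $\vdash\phi$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{soundness}, Lemma~\ref{reduction}, and Theorem~\ref{query realization}.
\end{proof}

\section{Completeness theorem for the communication semantics}\label{cc section}

To move to communication, we split every cell between the two players. Fix $N$ and a power $q$ of two. Alice and Bob hold $x,y\in(\F_q^m)^N$, and
$$g(x,y)=(\langle x_1,y_1\rangle,\dots,\langle x_N,y_N\rangle)\in\F_q^N.$$
Each block $x_i$ has $L=m\log q$ bits. The players can evaluate a cell with $L+\log q$ bits: Alice sends $x_i$ and Bob replies with the inner product. In this section, asymptotic notation refers to $m\to\infty$, and distances between laws are in total variation.

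\subsection{Simulation with Leading Constant One}

Let $(X,Y)$ be a uniform input and $Z=g(X,Y)$. A rectangle is a product of a set of Alice's inputs and a set of Bob's inputs.

\begin{definition}
A nonempty rectangle $R$ is $\alpha$-dense outside $O\subseteq[N]$ if
$$\Pr[X_I=x_I,Y_I=y_I\mid R]\le2^{-(1+\alpha)L|I|}$$
for every nonempty $I\subseteq[N]\setminus O$ and all $x_I,y_I$.
\end{definition}

The following is the standard estimate for inner product, see \citet{cg88}.

\begin{lemma}\label{uniform}
Fix $\alpha>0$. If $R$ is $\alpha$-dense outside $O$, then the law of $Z_{[N]\setminus O}$ given $R$ is within $o(1)$ of uniform. The bound is uniform over $R$ and $O$.
\end{lemma}
\begin{proof}
Take a nontrivial character $\chi$ of $\F_q^{[N]\setminus O}$, with support $I$. As a matrix indexed by $x_I$ and $y_I$, the function $\chi(Z)$ has entries $\pm1$ and orthogonal rows, so its norm is $2^{L|I|/2}$. Given $R$, the variables $X_I$ and $Y_I$ are independent. If their laws are $p$ and $p'$, then
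$$|\E[\chi(Z)\mid R]|\le2^{L|I|/2}\|p\|_2\|p'\|_2\le\big(2^{L|I|}\max p\cdot\max p'\big)^{1/2}\le2^{-\alpha L/2}.$$
There are at most $q^N$ characters, so Fourier inversion finishes the proof.
\end{proof}

\begin{theorem}\label{simulation}
Fix $q$, $N$, and $\gamma>0$. The following holds for all sufficiently large $m$. For each real $C\ge0$ and each randomized protocol that sends at most $CL$ bits, there is a randomized algorithm with at most $C+\gamma$ queries whose output law, on every $z\in\F_q^N$, is within $\gamma$ of the output law of the protocol on a uniform element of $g^{-1}(z)$.
\end{theorem}
\begin{proof}
If $C\ge N$, the algorithm can read all of $z$ and run the protocol. Assume that $C<N$. By sampling the public coins first, we may also assume that the protocol is deterministic. Choose $0<\delta<1/4$ so that $(C+3\delta)/(1-4\delta)\le C+\gamma$ for all $C\in[0,N]$. Put $\lambda=\sqrt L$.

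We run the protocol on $(X,Y)$ in stages and add further messages between its own. The history determines a rectangle $R$, on which $(X,Y)$ is uniform, and a set $O$ of {\em opened} cells, whose blocks are constant on $R$. Initially $R$ is the whole domain and $O=\varnothing$. A stage has three steps.
\begin{enumerate}
\item The players send the next $\lfloor\delta L\rfloor$ bits of the protocol, or all that remain if there are fewer. This gives a rectangle $R_1\subseteq R$.
\item For each $I\subseteq[N]\setminus O$, Alice announces $\lceil-\log\Pr[X_I=x_I\mid R_1]\rceil$, and Bob announces the same quantity for $y_I$. This gives a rectangle $R_2\subseteq R_1$. Let $h_I$ be the sum of the two numbers for $I$.
\item By a fixed rule, they choose a set $I$ that maximizes $(1+4\delta)L|I|-h_I$ and announce $x_I$ and $y_I$. This gives a rectangle $R_3\subseteq R_2$. The next stage starts with $R_3$ and $O\cup I$.
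\end{enumerate}
We use $\lceil CL/\lfloor\delta L\rfloor\rceil\le C/\delta+2$ stages. Call a stage {\em typical} if
\begin{gather*}
\Pr[R_1\mid R]\ge2^{-\delta L-\lambda},\qquad\Pr[R_2\mid R_1]\ge2^{-\lambda},\\
\Pr[R_3\mid R_1,X_I=x_I,Y_I=y_I]\ge2^{-\lambda}.
\end{gather*}

\begin{claim}\label{typical}
With probability $1-o(1)$, all stages are typical.
\end{claim}
\begin{proof}
In a partition with at most $v$ parts, the parts of probability below $p$ have total probability at most $vp$. Step 1 has at most $2^{\delta L}$ outcomes and step 2 has $L^{O(1)}$ outcomes. Thus, the first two conditions fail with probability $o(1)$. For the third, fix $I$, condition on $R_1,x_I,y_I$, and apply the same observation to the announcements of step 2. Take a union bound over the constantly many sets $I$ and stages.
\end{proof}

\begin{claim}\label{invariant}
Suppose that all stages are typical. Then in every stage $R$ is $3\delta$-dense outside $O$, $R_2$ is $\delta$-dense outside $O$, and $R_3$ is $3\delta$-dense outside $O\cup I$. At most $C+\gamma$ cells are opened.
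\end{claim}
\begin{proof}
The initial rectangle is $3\delta$-dense. Passing from $R$ to $R_2$ increases probabilities by a factor of at most $2^{\delta L+2\lambda}\le2^{2\delta L}$, so the statement for $R$ implies that for $R_2$. Typicality also gives $\Pr[R_3\mid R_1]\ge2^{-h_I-\lambda}$. Let $I'$ be nonempty and disjoint from $O\cup I$. By the choice of $I$, we have $h_{I\cup I'}-h_I\ge(1+4\delta)L|I'|$. Hence, for $(x,y)\in R_3$,
$$\Pr[X_{I'}=x_{I'},Y_{I'}=y_{I'}\mid R_3]\le\frac{2^{2-h_{I\cup I'}}}{2^{-h_I-\lambda}}\le2^{-(1+3\delta)L|I'|}.$$
This proves the density statements by induction.

The quantity $2L(N-|O|)-\log|R|$ starts at zero and is never negative. Comparing $I$ with the empty set gives $h_I\le(1+4\delta)L|I|$. In one stage the quantity therefore grows by at most
$$\delta L+2\lambda+h_I-2L|I|\le\delta L+2\lambda-(1-4\delta)L|I|.$$
Summing over stages, the final set $O$ satisfies
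$$(1-4\delta)L|O|\le(C/\delta+2)(\delta L+2\lambda)\le(C+3\delta)L.$$
By the choice of $\delta$, we get $|O|\le C+\gamma$.
\end{proof}

The algorithm imitates this process on input $z$. It samples steps 1 and 2 from their law given $R$, without making queries. It then queries $z_I$ and samples step 3 from its law given $R_2$ and $Z_I=z_I$. It gives up if this condition is impossible. At the end it returns the output specified by the transcript of the protocol.

At any moment, define the {\em ideal law} to be the law of the real history together with a word that equals $Z$ on the opened cells and is independently uniform elsewhere. By Claims~\ref{typical} and~\ref{invariant} and Lemma~\ref{uniform}, the real law of the pair $(\mbox{history},Z)$ is within $o(1)$ of the ideal law before each stage and after steps 2 and 3.

Run the algorithm on a uniform $z$. It starts with the ideal law. Its imitation of steps 1 and 2 ignores $z$, so it takes the ideal law before these steps exactly to the ideal law after them. Next, consider the real law after step 2, and resample the cells outside $O\cup I$ uniformly. Resampling preserves the ideal law, so the resulting law is still within $o(1)$ of it. The imitation of step 3 takes this resulting law exactly to the ideal law after step 3.

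Applying the same random map to two laws does not increase their distance, and the number of stages is bounded. Hence the final laws of $(\mbox{history},Z)$ and $(\mbox{simulated history},z)$ are within $o(1)$ of each other. Conditioning on a value of the word multiplies this distance by at most $2q^N$, a constant. Finally, make the algorithm give up before it exceeds $C+\gamma$ queries. By Claims~\ref{typical} and~\ref{invariant}, this adds an error of $o(1)$ for each $z$. All estimates are uniform in $C$ and in the protocol, so the total error is below $\gamma$ for large $m$.
\end{proof}

The next statement establishes Conjecture~3 of \citet{d09}. Here $cc$ and $D$ denote deterministic communication and decision tree complexity.

\begin{corollary}\label{embedding}
For each $N$ and $0<\eps<1$ there is $m$ such that the inner product $\mathrm{IP}$ on $\F_2^m$ satisfies
$$cc(h\circ\mathrm{IP}^N)\ge(1-\eps)\,cc(\mathrm{IP})\,D(h)$$
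for every function $h$ on $\{0,1\}^N$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{simulation} to an optimal protocol, with $q=2$ and $\gamma<\min(2^{-N},\eps/2)$. By a union bound, some choice of coins makes the algorithm correct on all inputs. Hence $cc(h\circ\mathrm{IP}^N)\ge(D(h)-\gamma)m$. The case $D(h)=0$ is trivial. Otherwise, use $cc(\mathrm{IP})\le m+1$ and take $m$ large.
\end{proof}

\subsection{Realization by Protocols}

\begin{theorem}\label{cc realization}
For each cost function $c$ and $0<\eps<1$, there is a communication family that $\eps$-realizes $c$.
\end{theorem}
\begin{proof}
By Theorem~\ref{query realization}, some query family $(f_a)$ on $\Sigma^N$ realizes $c$ with accuracy $\eps/2$ at a scale $s$. Identify $\Sigma$ with $\F_q$ and consider the total functions $f_a\circ g$, with scale $sL$. Evaluating each queried cell takes $L+\log q=(1+o(1))L$ bits. This gives item 1 of Definition~\ref{realizes} for large $m$.

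Choose $0<\gamma\le\eps/2$ so that $\gamma\le\eps s\,c(A,B)/2$ whenever $c(A,B)>0$. Consider a procedure of cost at most $(1-\eps)sL\,c(A,B)$, where $c(A,B)>0$. Apply Theorem~\ref{simulation} to each of its protocols. The result is a query procedure of cost at most $(1-\eps/2)s\,c(A,B)$. On some $z$ it succeeds with probability at most $\eps/2$. Both $f_A\circ g$ and $f_B\circ g$ are constant on $g^{-1}(z)$. Thus, the original procedure succeeds with probability at most $\eps/2+\gamma\le\eps$ on some element of this set.
\end{proof}

When no values are given in advance, the functions can be Boolean. This is the form in which \citet{d09} posed the problem.

\begin{theorem}\label{boolean}
Let $C$ be a monotone subadditive function on the subsets of a finite set $J$ that is zero on the empty set and positive elsewhere, and let $0<\eps<1/2$. There are total Boolean functions $h_j(x,y)$, for $j\in J$, and a scale $s$ such that, for each nonempty $M\subseteq J$,
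\begin{enumerate}
\item a deterministic protocol computes $(h_j)_{j\in M}$ with at most $(1+\eps)s\,C(M)$ bits;
\item each randomized protocol with at most $(1-\eps)s\,C(M)$ bits computes $(h_j)_{j\in M}$ with probability at most $1/2+\eps$ on some input.
\end{enumerate}
\end{theorem}
\begin{proof}
Let every nonempty $M\subseteq J$ be an envelope with content $M$ and price $C(M)$. Monotonicity and subadditivity give $\kappa=C$. Apply Lemma~\ref{upper} and item 2 of Lemma~\ref{lower}, with $\eps/2$ in place of $\eps$ and $n$ so large that the success probability is at most $1/2+\eps/2$. Put $h_j=D'_j\circ g$ and $s=n^2L$. Both bounds transfer to protocols exactly as in the proof of Theorem~\ref{cc realization}.
\end{proof}

\begin{theorem}\label{cc completeness}
Let $\mathsf C$ be deterministic or zero-error randomized communication complexity. A formula $\phi\in\Phi(\A)$ holds in all $\mathsf C$-models if and only if $\vdash\phi$.
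\end{theorem}
\begin{proof}
Combine Theorem~\ref{soundness}, Lemma~\ref{reduction}, and Theorem~\ref{cc realization}.
\end{proof}

\section{Conclusion}\label{conclusion}

The three axioms that govern the purchase of attributes are also complete for five error-free measures of communication and query complexity of total functions. Allowing bounded error creates no further laws, because the counterexamples withstand any fixed positive success probability. We do not claim soundness at a fixed nonzero error, since errors accumulate under Transitivity.

The inputs in our constructions are very long, and the quantum lower bound uses cells over a large alphabet. The proofs do not cover quantum queries to single bits or quantum communication. For the latter, one would need a replacement for Theorem~\ref{simulation}, whose proof conditions on a classical transcript.

\end{document}
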